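# SELECTING GROUPS OF UNEQUAL SIZES VIA GROUP SLOPE: THE EXACT PRICE OF FIXED WEIGHTS UNDER ORTHOGONAL DESIGN

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Background
3. Notations, mathematical tools and techniques
4. Strength of signals
5. The price of weights
6. The accuracy of estimation

References; Appendices A and B

## 1 Introduction

### 1.1 Motivation

Consider the regression model with $m$ groups of explanatory variables,
$$y=\sum_{i=1}^m X_{I_i}\beta_{I_i}+z,\qquad z\sim\mathcal N(0,\sigma^2\mathbf I_n),$$
in which the task is to find the groups that affect the response. Group SLOPE (gSLOPE), developed by Brzyski [1] and in [2], penalizes the sorted $\ell_1$ norm of the weighted group effects. Under orthogonal design, for any weights, an explicit sequence $\lambda^{max}$ of tuning parameters controls the group false discovery rate (gFDR).

When the groups have different sizes, the simulations in [1] show that this sequence is conservative. Two adjustments are examined there: relaxing the sequence and changing the weights. We ask how much can be gained by any adjustment of these two kinds.

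The obstacle is structural. The threshold which gSLOPE assigns to group $i$ at rank $r$ is a product $w_i\lambda_r$. A quantile of the $\chi$ distribution does not factor into a function of the degrees of freedom and a function of the level. Weights which suit one sparsity therefore order the groups wrongly at another. We compute the exact cost of the best compromise.

### 1.2 Aims and Key Results

Let the number of relevant groups be unknown and at most $K=o(m)$, and put $s=\ln(m/K)$, $L=\ln m$. In this summary the design is orthogonal unless stated otherwise, the sizes lie in $[a,b]$, and each of the sizes $a$ and $b$ is taken by a fixed fraction of the groups. The weights are arbitrary but do not depend on $y$.

Our benchmark is the squared signal strength at which the Benjamini–Hochberg procedure (BH), applied to $\chi^2$ p-values, attains full power as $m\to\infty$. The key results are the following.

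- For any weights, gSLOPE needs, in the worst case, a squared strength larger than the benchmark by an explicit factor $\kappa$ (Theorem 2). This remains true if the sorted $\ell_1$ norm is replaced by any symmetric convex function, even one chosen with knowledge of $y$ and $\beta$.
- The factor $\kappa$ is exact. It is attained by the original sequence $\lambda^{max}$ with new, explicit weights (Theorem 3).
- For bounded $a$, as $b$ grows, $\kappa$ passes through the regimes $1$, $\sqrt{b/(2s)}$, $(bL)^{1/4}/\sqrt{2s}$ and $L/s$ (Corollary 1). In the last regime the best gSLOPE pays the same factor as group LASSO with Bonferroni thresholds.
- The lower bound persists under a restricted isometry condition, which allows $n$ much smaller than the number of variables (Theorem 4).
- For squared estimation error, the best weights lose a factor of exact order $\sqrt{\min\{b,L\}/a}$, when this quantity diverges and $b\le m^{1/3}$ (Theorem 5).

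### 1.3 Outline

Section 2 recalls gSLOPE and earlier work. Section 3 collects facts on $\chi^2$ tails and symmetric penalties, and Section 4 sets the benchmark. Section 5 contains the main results on selection, and Section 6 treats estimation. Routine proofs are placed in the Appendix.

## 2 Background

### 2.1 Using group SLOPE to control gFDR

We take $\sigma=1$ and write $l_i=|I_i|$, $p=\sum_i l_i$. For $u\in\mathbb R^p$ we abbreviate $u_{I_i}$ to $u_i$ and put $[\![u]\!]=(\|u_1\|,\dots,\|u_m\|)^T$, where $\|\cdot\|$ is the Euclidean norm. The design is always standardized, $X_{I_i}^TX_{I_i}=\mathbf I_{l_i}$, so $\|\beta_i\|$ is the strength of group $i$. The design is *orthogonal* if $X^TX=\mathbf I_p$.

For positive weights $W=\mathrm{diag}(w_1,\dots,w_m)$ and $\lambda_1\ge\dots\ge\lambda_m\ge0$, gSLOPE minimizes
$$\tfrac12\|y-Xu\|^2+g(W[\![u]\!]) \tag{2.1}$$
with $g(\xi)=J_\lambda(\xi)=\sum_r\lambda_r|\xi|_{(r)}$, where $|\xi|_{(1)}\ge\dots\ge|\xi|_{(m)}$.

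Let $S=\{i:\beta_i\ne0\}$ and $k=|S|$, and let $\hat S$ be the set of selected groups. Put
$$\mathrm{FDP}=\frac{|\hat S\setminus S|}{\max\{|\hat S|,1\}},\qquad \mathrm{TPP}=\frac{|\hat S\cap S|}{k}.$$
Their expectations are the gFDR and the power.

**Theorem 1** (Theorem 13 of [1]). *Let the design be orthogonal and $q\in(0,1)$. For any positive weights, gSLOPE with*
$$\lambda_r^{max}=\max_j\ w_j^{-1}F_{\chi_{l_j}}^{-1}(1-qr/m)$$
*satisfies $\mathrm{gFDR}\le q(m-k)/m$. Here $F_{\chi_l}$ is the distribution function of $\chi_l$.*

### 2.2 Group sizes and optimality

SLOPE [3] adapts to unknown sparsity [4]. For gSLOPE, [2] proves asymptotic minimaxity in estimating $[\![\beta]\!]$, with unit weights and bounded group sizes. The weights $1$, $\sqrt{l_i}$ and $l_i$ are compared in [1, 2] through heuristics and simulations. For group LASSO, the weights $\sqrt{l_i}$ are used in [5], and thresholds depending on both $l_i$ and $\ln m$ are analyzed in [6, 7]. Huang and Zhang [6] also point out that uneven sizes can hurt that method.

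For groups of a common size, the strength needed to recover most of the support is studied in [8, 9]. Section 4 is a version of such results, and we do not claim it as new. Bellec [10] derives lower bounds for convex estimators by playing unpenalized noise against the bias on strong signals, a mechanism which we use in Section 6.

We are not aware of an earlier lower bound for gSLOPE that holds for all weights. Methods whose weights are computed from $y$, such as adaptive group LASSO [11], are outside our scope.

## 3 Notations, mathematical tools and techniques

Throughout, $m\to\infty$ and $1\le K=o(m)$, so that $s=\ln(m/K)\to\infty$. Sizes, weights and $\beta$ may depend on $m$. The numbers $q,\gamma,\varepsilon\in(0,1)$ are fixed.

We put $\zeta=X^Tz$ and $\tilde y=\beta+\zeta$. Under orthogonal design $\tilde y=X^Ty\sim\mathcal N(\beta,\mathbf I_p)$, and (2.1) equals, up to an additive constant,
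$$\tfrac12\|\tilde y-u\|^2+g(W[\![u]\!]). \tag{3.1}$$

### 3.1 Tails of the $\chi^2$ distribution

For $x>0$ let $\varphi(x)$ be the positive solution of $\varphi-\ln(1+\varphi)=2x$. For real $l,t>0$ define
$$\rho_l(t)=l\,\varphi(t/l),\qquad Q_l(t)=l+\rho_l(t).$$
The next two lemmas are proved in Appendix A.

**Lemma 1.**

*i) The function $\varphi$ is increasing and concave, and $\tau(x)=x\varphi'(x)/\varphi(x)$ is increasing with values in $(\frac12,1)$. Hence $\theta\varphi(x)\le\varphi(\theta x)\le\sqrt\theta\,\varphi(x)$ for $0<\theta\le1$, and $\varphi(\theta x)\le\theta\varphi(x)$ for $\theta\ge1$.*

*ii) We have $\max\{2\sqrt{lt},2t\}\le\rho_l(t)\le2\sqrt{lt}+2t$. In particular $Q_l(t)\le2l+3t$.*

*iii) If $D\ge\rho_l(t)$ and $0\le\alpha<\alpha'\le1$, then $\sqrt{l+\alpha'D}-\sqrt{l+\alpha D}\ge(\alpha'-\alpha)\sqrt t/2$.*

**Lemma 2.**

*i) The probability $\mathbb P(\chi^2_l>Q_l(t))$ is at most $e^{-t}$ for $t>0$, and at least $e^{-t}/(32t)$ for $t\ge1$.*

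*ii) If $Y\sim\mathcal N(\mu,\mathbf I_l)$, $D\ge\max\{\|\mu\|^2,\rho_l(t)\}$ and $\eta>0$, then*
$$\mathbb P\big(\big|\|Y\|^2-l-\|\mu\|^2\big|\ge\eta D\big)\le 3/(\eta^2t).$$

Taking $D=\|\mu\|^2$ and $\eta=\varepsilon/4$ gives a form which we use twice:
$$\|\mu\|^2\ge(1+\varepsilon)D_0,\ \ D_0\ge\rho_l(t)\ \Longrightarrow\ \mathbb P\big(\|Y\|^2\le l+(1+\tfrac\varepsilon2)D_0\big)\le\frac{48}{\varepsilon^2t}. \tag{3.2}$$

### 3.2 Symmetric penalties

**Definition 1.** Let $\mathcal G$ be the class of convex functions $g:\mathbb R^m\to\mathbb R$ that are invariant under permutations and sign changes of coordinates. By $\mathcal E(W,y)$ we denote the set of all minimizers of (2.1), as $g$ ranges over $\mathcal G$.

Every $g\in\mathcal G$ is nondecreasing in the absolute value of each coordinate. Therefore $u\mapsto g(W[\![u]\!])$ is convex and smallest at zero.

The set $\mathcal E(W,y)$ contains the whole group LASSO path and the gSLOPE estimate for every $\lambda$. In particular it covers the relaxed and corrected sequences of [1], estimation of $\sigma$, and cross-validation. We write $T_i=\|\tilde y_i\|/w_i$.

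**Lemma 3.** *Let $\hat\beta$ minimize (3.1), for any vector $\tilde y$ and any $g\in\mathcal G$. Put $v_i=T_i-\|\hat\beta_i\|/w_i$. If $w_i\|\hat\beta_i\|>w_j\|\hat\beta_j\|$, then $v_i\ge v_j$. In particular, if $i$ is selected and $j$ is not, then $T_i>T_j$.*

*Proof.* Minimizing first over the directions of the $u_i$ shows that $\hat\xi=W[\![\hat\beta]\!]$ minimizes
$$\tfrac12\sum_i(\|\tilde y_i\|-\xi_i/w_i)^2+g(\xi) \tag{3.3}$$
over nonnegative $\xi$. Move a small amount $\eta$ from $\hat\xi_i$ to $\hat\xi_j$. The new vector is a convex combination of $\hat\xi$ and of $\hat\xi$ with these two coordinates exchanged, so $g$ does not increase. The quadratic term changes by $\eta(v_i-v_j)+O(\eta^2)$, which gives $v_i\ge v_j$. For the last claim, $T_i>v_i\ge v_j=T_j$. ■

For $g=J_\lambda$ the ordering of selected groups is Corollary 3 of [1]. The next proof follows Lemma 1 of [1].

**Lemma 4.** *Let $g=J_\lambda$ in (3.1), and put $\bar\lambda_r=(\lambda_1+\dots+\lambda_r)/r$. If at least $r$ groups have $T_i>\bar\lambda_r$, then all such groups are selected.*

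*Proof.* Let $N\ge r$ be the number of such groups and $R=|\hat S|$. If one of them is not selected, then by Lemma 3 we have $R<N$, and exactly $N-R$ of them are not selected. Raise $\hat\xi_i$ from $0$ to a small $\eta$ on these groups. The objective (3.3) changes by
$$\eta\Big(\sum_{j=R+1}^N\lambda_j-\sum_i T_i\Big)+O(\eta^2),$$
where the second sum runs over these $N-R$ groups. The first sum is at most $(N-R)\bar\lambda_N\le(N-R)\bar\lambda_r$. The change is thus negative, a contradiction. ■

## 4 Strength of signals

**Definition 2.** For $\kappa>0$, let $\mathcal B(\kappa)$ consist of all $\beta$ having some number $k\in\{1,\dots,K\}$ of relevant groups, each of which satisfies
$$\|\beta_i\|^2\ge\kappa\,\rho_{l_i}\big(\ln(m/k)\big).$$

On this scale the boundary for unrestricted procedures lies at $\kappa=1$.

**Proposition 1.** *Let the design be orthogonal.*

*i) BH at level $q$, applied to the p-values $1-F_{\chi_{l_i}}(\|\tilde y_i\|)$, has $\mathrm{gFDR}\le q$. Its power tends to one uniformly over $\mathcal B(1+\varepsilon)$.*

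*ii) Suppose that at least $\gamma m$ groups have a common size $l$, and let $1\le k\le K$. Every selection rule has $\text{power}\le\mathrm{gFDR}+o(1)$ at some $\beta\in\mathcal B(1-\varepsilon)$ with $k$ relevant groups, all of size $l$.*

The proof is in Appendix B. The inequality in ii) means that the rule does no better than selecting all groups with some fixed probability.

## 5 The price of weights

### 5.1 Approximating the thresholds by a product

**Definition 3.** For $0<a\le b$ and $0<s\le L$, the *price* $\kappa(a,b,s,L)$ is the positive root $\kappa$ of the quadratic equation
$$\big(a+\kappa\rho_a(s)\big)\big(b+\kappa\rho_b(L)\big)=Q_a(L)\,Q_b(s). \tag{5.1}$$

At sparsity $k=me^{-t}$, the squared threshold for a group of size $l$ should lie above the noise level $Q_l(t)$ and below the signal level $l+\kappa\rho_l(t)$. Equation (5.1) gives the least $\kappa$ for which a product can do this at the four corners of $[a,b]\times[s,L]$. The next lemma shows that the corners are the only obstruction. A similar corner principle, for uniform approximation by sums of univariate functions, appears in [12].

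**Lemma 5.** *The price $\kappa=\kappa(a,b,s,L)$ lies in $[1,L/s]$. Put*
$$\Delta=\frac{Q_a(L)}{a+\kappa\rho_a(s)},\qquad \omega(l)^2=\max\Big\{Q_l(s),\ \frac{Q_l(L)}{\Delta}\Big\}.$$
*There is $c\in[a,b]$ such that $V(t)=Q_c(t)/Q_c(s)$ satisfies*
$$Q_l(t)\le\omega(l)^2V(t)\le l+\kappa\rho_l(t)\qquad\text{for all } l\in[a,b],\ t\in[s,L]. \tag{5.2}$$

*Proof.* Put $P_l(t)=l+\kappa\rho_l(t)$ and
$$G(x)=\ln(1+\varphi(e^x)),\qquad H(x)=\ln(1+\kappa\varphi(e^x)).$$
Then $Q_l(t)=l\,e^{G(\ln(t/l))}$ and $P_l(t)=l\,e^{H(\ln(t/l))}$. Moreover,
$$G'(x)=\tau(e^x)\big(1-e^{-G(x)}\big),\qquad H'(x)=\tau(e^x)\big(1-e^{-H(x)}\big). \tag{5.3}$$

By Lemma 1, $G'$ is increasing, so $f(l)=Q_l(L)/Q_l(s)$ is nonincreasing. Hence the left side of (5.1), evaluated at $1$, does not exceed the right side. Evaluated at $L/s$ it is at least the right side, since $(L/s)\rho_a(s)\ge\rho_a(L)$. Thus $1\le\kappa\le L/s$. It follows that $H\ge G$ and $H'\ge G'$.

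By (5.1), $f(a)\ge\Delta=P_b(L)/Q_b(s)\ge f(b)$. Choose $c\in[a,b]$ with $f(c)=\Delta$. Then $V(s)=1$ and $V(L)=\Delta\ge1$.

The ratio $Q_l(t)/V(t)$ is nondecreasing in $t$ for $l\le c$ and nonincreasing for $l\ge c$. This proves the left inequality in (5.2). It also shows that $\omega(l)^2$ equals $Q_l(L)/\Delta$ for $l\le c$ and $Q_l(s)$ for $l\ge c$.

For the right inequality, let $d\ge0$ and $\Theta_d(x)=H(x)-G(x+d)$. By (5.3) and the monotonicity of $\tau$, we have $\Theta_d'\le0$ wherever $\Theta_d\le0$. Therefore
$$\min\{\Theta_d,0\}\ \text{ is nonincreasing.} \tag{5.4}$$

*Case $l\le c$.* The ratio $P_l(t)/V(t)$ is nondecreasing in $t$, because $H'(\ln(t/l))\ge G'(\ln(t/c))$. So it is enough to take $t=s$. The inequality then reads
$$\Theta_d(\ln(s/l))\ge-\ln\Delta,\qquad d=\ln(L/s).$$
Equality holds at $l=a$ and the right side is nonpositive. By (5.4), the inequality holds for all $l\ge a$.

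*Case $l\ge c$.* The ratio $P_l(t)/Q_l(s)$ is nonincreasing in $l$, because $H'(\ln(t/l))\ge G'(\ln(s/l))$. So it is enough to take $l=b$. The inequality then reads
$$\Theta_d(\ln(t/b))\ge G(\ln(s/b))-G(\ln(s/c)),\qquad d=\ln(b/c).$$
Equality holds at $t=L$ and the right side is nonpositive. By (5.4), the inequality holds for all $t\le L$. ■

For very large groups, $\rho_l(t)$ is a tiny fraction of $Q_l(t)$, so relative errors in (5.1) cannot simply be neglected. The next lemma provides the stability we need.

**Lemma 6.** *Let $\kappa=\kappa(a,b,s,L)$.*

*i) If $0<l\le a$, $l'\ge b$ and $0<\theta<1$, then*
$$\big(l+\theta^2\kappa\rho_l(s)\big)\big(l'+\theta^2\kappa\rho_{l'}(L)\big)\le Q_l(\theta L)\,Q_{l'}(\theta s).$$

*ii) If $L'\ge L$, then $\kappa(a,b,s,L')\le(L'/L)\,\kappa$.*

*Proof.* Put $\Pi(x,x')=x+x'+xx'$. Equation (5.1) says that $\Pi(x_1,x_2)=\Pi(x_3,x_4)$, where
$$x_1=\kappa\varphi(s/a),\quad x_2=\kappa\varphi(L/b),\quad x_3=\varphi(L/a),\quad x_4=\varphi(s/b).$$

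i) Apply (5.2) on the interval $[l,l']$, whose price we call $\kappa'$. We obtain
$$Q_a(L)Q_b(s)\le\omega(a)^2\omega(b)^2V(s)V(L)\le(a+\kappa'\rho_a(s))(b+\kappa'\rho_b(L)).$$
Hence $\kappa\le\kappa'$, and it suffices to prove the claim when $(a,b)=(l,l')$. In that case
$$\Pi(\theta^2x_1,\theta^2x_2)\le\theta^2\Pi(x_3,x_4)\le\Pi(\theta x_3,\theta x_4)\le\Pi\big(\varphi(\theta L/a),\varphi(\theta s/b)\big),$$
which is the claim.

ii) With $\theta=L'/L\ge1$,
$$\Pi\big(\theta\kappa\varphi(s/a),\theta\kappa\varphi(L'/b)\big)\ge\theta\,\Pi(x_3,x_4)\ge\Pi(\theta x_3,x_4)\ge\Pi\big(\varphi(L'/a),x_4\big).$$
So the root corresponding to $L'$ is at most $\theta\kappa$. ■

### 5.2 Lower bound in the orthogonal situation

**Definition 4.** The weights *fail at $\beta$* if the following holds for every $\eta>0$. With probability tending to one, every $\hat\beta\in\mathcal E(W,y)$ has $\mathrm{TPP}\le\eta$ or $\mathrm{FDP}\ge1-\eta$.

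If the weights fail, then any rule for choosing an element of $\mathcal E(W,y)$ has $\text{power}\le\mathrm{gFDR}+o(1)$, even if the rule knows $\beta$.

**Theorem 2** (lower bound for all weights). *Let the design be orthogonal and $K=o(m)$. Suppose that at least $\gamma m$ groups have size at most $a$, and at least $\gamma m$ groups have size at least $b$, where $a\le b$. Then any deterministic positive weights fail at some*
$$\beta\in\mathcal B\big((1-\varepsilon)\,\kappa(a,b,s,L)\big).$$

We first describe a situation in which irrelevant groups hide the relevant ones.

**Lemma 7.** *Let the design be orthogonal and fix $\theta\in(0,1)$. For each large $m$, let $\kappa\ge1$ and $x>0$, let $S$ be a set of $k$ groups with $1\le k\le K$, and let $\mathcal N$ be a set of at least $\gamma m/2$ groups. Assume that, with $t=\ln(m/k)$,*
$$l_i+\theta^2\kappa\rho_{l_i}(t)\le w_i^2x^2\quad(i\in S),\qquad Q_{l_j}(\theta t)\ge w_j^2x^2\quad(j\in\mathcal N). \tag{5.5}$$
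*Let $\beta$ have support $S$, with $\|\beta_i\|^2=\theta^4\kappa\rho_{l_i}(t)$. Call $i\in S$* low *if $\|\tilde y_i\|\le w_ix-1$, and call $j\notin S$* high *if $\|\tilde y_j\|\ge w_jx+1$. Then:*

*i) all but $o_P(k)$ relevant groups are low;*

*ii) the number of high groups, divided by $k$, tends to infinity in probability;*

*iii) the weights fail at $\beta$.*

*Proof.* Recall that $t\ge s\to\infty$.

i) Let $i\in S$ and $D=\kappa\rho_{l_i}(t)$. By Lemma 2 ii), $\|\tilde y_i\|^2\le l_i+\theta^3D$ with probability $1-O(1/t)$. On this event, Lemma 1 iii) and (5.5) give
$$\|\tilde y_i\|\le w_ix-(\theta^2-\theta^3)\sqrt t/2,$$
so $i$ is low for large $m$. Markov's inequality gives the claim.

ii) Put $t'=\sqrt\theta\,t$. Lemma 1 i) gives $\rho_l(\theta t)\le\theta^{1/4}\rho_l(t')$. By Lemma 1 iii),
$$\sqrt{Q_l(t')}-\sqrt{Q_l(\theta t)}\ge(1-\theta^{1/4})\sqrt{t'}/2\ge1$$
for large $m$ and all $l$. Hence $j\in\mathcal N\setminus S$ is high whenever $\|\zeta_j\|^2>Q_{l_j}(t')$.

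Let $Z$ count these events. Since $|\mathcal N\setminus S|\ge\gamma m/4$ for large $m$, and $m=ke^t$, Lemma 2 i) yields
$$\mathbb EZ\ge k\,\frac{\gamma\,e^{t-t'}}{128\,t}.$$
Thus $\mathbb EZ/k\to\infty$. By independence $\mathrm{Var}\,Z\le\mathbb EZ$, and Chebyshev's inequality gives the claim.

iii) If no low group is selected, then $\mathrm{TPP}=o_P(1)$ by i). If a low group is selected, then all high groups are selected by Lemma 3, and $\mathrm{FDP}\ge Z/(Z+k)$. Neither bound depends on $g$. ■

*Proof of Theorem 2.* Let $\kappa=\kappa(a,b,s,L)$ and $\theta^4=1-\varepsilon$. Call a group *small* if $l_i\le a$ and *large* if $l_i\ge b$. Define
$$A_i(t)=\frac{l_i+\theta^2\kappa\rho_{l_i}(t)}{w_i^2},\qquad B_i(t)=\frac{Q_{l_i}(\theta t)}{w_i^2}.$$
For $i$ small and $j$ large, dividing Lemma 6 i) by $w_i^2w_j^2$ gives
$$A_i(s)A_j(L)\le B_i(L)B_j(s). \tag{5.6}$$
Choose a large group $j_0$ such that $B_j(s)\ge B_{j_0}(s)$ for at least half of the large groups $j$. There are two cases.

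*At least $K$ small groups satisfy $A_i(s)\le B_{j_0}(s)$.* Let $S$ consist of $K$ of them, and let $\mathcal N$ consist of the large groups with $B_j(s)\ge B_{j_0}(s)$. Then (5.5) holds with $t=s$ and $x^2=B_{j_0}(s)$.

*Fewer than $K$ small groups do so.* Let $\mathcal N$ consist of the remaining small groups, so that $|\mathcal N|\ge\gamma m/2$ for large $m$. By (5.6), $A_{j_0}(L)\le B_i(L)$ for all $i\in\mathcal N$. Then (5.5) holds with $S=\{j_0\}$, $t=L$ and $x^2=A_{j_0}(L)$.

In both cases Lemma 7 finishes the proof. ■

### 5.3 Optimal weights

We now show that the bound is attained with the sequence of Theorem 1.

---
**Procedure 1** Selecting weights for gSLOPE

**input:** $q$, $K$, sizes $l_1,\dots,l_m\in[a,b]$

1. Put $s=\ln(m/K)$ and $L'=\ln(m/q)$.
2. Compute $\kappa'=\kappa(a,b,s,L')$ from (5.1).
3. Set $\displaystyle w_i^2=\max\Big\{Q_{l_i}(s),\ \big(a+\kappa'\rho_a(s)\big)\frac{Q_{l_i}(L')}{Q_a(L')}\Big\}$.
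4. Run gSLOPE with these weights and the corresponding $\lambda^{max}$.
---

**Theorem 3** (attaining the price). *Let the design be orthogonal and let all sizes lie in $[a,b]$. Procedure 1 has $\mathrm{gFDR}\le q(m-k)/m$ for every $\beta$. If $(1+s^{-1}\ln(2e/q))^2\le1+\varepsilon/2$, then*
$$\text{power}\ge1-\frac{96}{\varepsilon^2s}\qquad\text{for all }\beta\in\mathcal B\big((1+\varepsilon)\,\kappa(a,b,s,L)\big).$$
*In particular, for $K=o(m)$ the power tends to one uniformly over this class.*

*Proof.* The first claim is Theorem 1.

Apply Lemma 5 with $L'$ in place of $L$, so that $w_i=\omega(l_i)$. For $j\le K$ the number $t_j=\ln(m/(qj))$ lies in $[s,L']$. Lemma 2 i) and (5.2) give $\lambda_j^{max}\le\sqrt{V(t_j)}$.

Let $\beta$ have $k$ relevant groups. Put $t=\ln(m/k)$, $r=\lceil k/2\rceil$ and $h=\ln(2e/q)$. The average $\bar t$ of $t_1,\dots,t_r$ lies in $[s,L']$, and $\bar t\le t+h$ because $r!\ge(r/e)^r$. Since $\sqrt V$ is concave, $\bar\lambda_r^2\le V(\bar t)$.

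Write $\kappa=\kappa(a,b,s,L)$. By (5.2), Lemma 6 ii) and Lemma 1 i),
$$w_i^2\bar\lambda_r^2\le l_i+\kappa'\rho_{l_i}(t+h)\le l_i+(1+h/s)^2\kappa\rho_{l_i}(t)\le l_i+(1+\tfrac\varepsilon2)\kappa\rho_{l_i}(t).$$

Let $Z$ be the number of relevant groups with $T_i\le\bar\lambda_r$. By (3.2), $\mathbb EZ\le48k/(\varepsilon^2s)$. If $Z\le k/2$, then at least $r$ groups exceed $\bar\lambda_r$, and Lemma 4 gives $\mathrm{TPP}\ge1-Z/k$. Thus $\mathrm{TPP}\ge1-2Z/k$ in all cases, and it remains to take expectations. ■

Suppose that all sizes lie in $[a,b]$ and both extreme sizes occur at least $\gamma m$ times. Then Theorems 2 and 3 match. Once the weights are well chosen, no relaxation of $\lambda^{max}$ improves the worst-case boundary at first order.

### 5.4 The impact of sizes and of the usual weights

We write $x\ll x'$ when $x/x'\to0$.

**Corollary 1.** *Let $a$ be bounded and $K=o(m)$. The price $\kappa=\kappa(a,b,s,L)$ has the following asymptotic values.*

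| Largest size | $\kappa\sim$ |
|---|---|
| $b\ll s$ | $1$ |
| $s\ll b\ll L$ | $\sqrt{b/(2s)}$ |
| $L\ll b\ll L^3/s^2$ | $(bL)^{1/4}/\sqrt{2s}$ |
| $b\gg L^3/s^2$ | $L/s$ |

*Moreover, $\kappa\to\infty$ whenever $s\ll\min\{b,L\}$.*

*Proof.* By Lemma 1 ii), equation (5.1) gives
$$\kappa s\big(b+\kappa\rho_b(L)\big)\sim L\,Q_b(s). \tag{5.7}$$
If $b\ll L$, then $b+\kappa\rho_b(L)\sim2\kappa L$, so $\kappa^2\sim Q_b(s)/(2s)$. This gives the first two rows.

If $b\gg L$, then $\rho_b(L)\sim2\sqrt{bL}$ and $Q_b(s)\sim b$. The number $x=\kappa\sqrt{L/b}$ therefore satisfies $x(1+2x)\sim\sqrt{L^3/(s^2b)}$. This gives the last two rows.

Finally, if $\kappa$ is bounded along a subsequence, then (5.7) implies $bL=O(s(b+L))$ along it. This means $\min\{b,L\}=O(s)$. ■

Thus, when $a$ is bounded and both extreme sizes are common, gSLOPE can reach the benchmark for every $K=o(m)$ exactly when $b$ is bounded as well.

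The last row has a simple meaning. Group LASSO with thresholds $F^{-1}_{\chi_{l_i}}(1-q/m)$ is the Bonferroni procedure. Since $\rho_l(L)\le(L/s)\rho_l(t)$ for $t\ge s$, Lemma 2 i) and (3.2) show that its power tends to one on $\mathcal B((1+\varepsilon)L/s)$. In that regime, sorting does not improve the worst-case factor.

**Corollary 2.** *Let the design be orthogonal and $K=o(m)$, and let each of the sizes $a\le b$ occur at least $\gamma m$ times. The weights $w_i=\sqrt{l_i}$ fail at some $\beta\in\mathcal B((1-\varepsilon)\kappa_1)$, and the weights $w_i=1$ fail at some $\beta\in\mathcal B((1-\varepsilon)\kappa_0)$, where*
$$\kappa_1=\frac{\varphi(L/a)}{\varphi(L/b)}\ge\sqrt{b/a},\qquad \kappa_0=\frac{Q_b(s)-a}{\rho_a(s)}\ge1.$$

*Proof.* The two inequalities follow from Lemma 1 i). Let $\theta^4=1-\varepsilon$.

For $w_i=\sqrt{l_i}$, take for $S$ one group of size $b$, and for $\mathcal N$ the groups of size $a$. Then (5.5) holds for some $x$, since $1+\theta^2\kappa_1\varphi(L/b)\le1+\varphi(\theta L/a)$.

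For $w_i=1$, take for $S$ a set of $K$ groups of size $a$, and for $\mathcal N$ the groups of size $b$. Then (5.5) holds for some $x$, since $a+\theta^2\kappa_0\rho_a(s)\le b+\theta\rho_b(s)\le Q_b(\theta s)$.

Lemma 7 applies in both cases. ■

For the sizes $3,\dots,7$ simulated in [1], $\kappa_1\to7/3$, although $\kappa\to1$. For $a=1$ and $s\ll b\ll L$ we have $\kappa_1\sim b$ and $\kappa_0\sim\kappa^2$. In this range Procedure 1 gives $w_i^2\sim\max\{l_i,\sqrt{2bs}\}$, that is, the usual weights with a floor.

### 5.5 Near-orthogonal situation

For a set $A$ of groups, let $X_A$ be the corresponding submatrix of $X$. Put $l_{\max}=\max_il_i$. We assume that
$$\|X_A^TX_A-\mathbf I\|_{op}\le\delta\ \text{ whenever }|A|\le2K,\qquad \delta^2L\,(l_{\max}+L)\to0. \tag{5.8}$$

**Theorem 4.** *Theorem 2 remains true for standardized designs satisfying (5.8).*

*Proof.* Choose $x$, $S$, $\mathcal N$ and $\beta$ as in the proof of Theorem 2. Part i) of Lemma 7 uses only the marginal laws $\zeta_i\sim\mathcal N(0,\mathbf I_{l_i})$, so it still holds.

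For part ii) we use Nelson's inequality [13]. If $Y_1,Y_2$ are jointly Gaussian, each is standard, and their cross-covariance has operator norm at most $\delta$, then
$$\mathbb P(Y_1\in A_1,\,Y_2\in A_2)\le\big(\mathbb P(Y_1\in A_1)\,\mathbb P(Y_2\in A_2)\big)^{1/(1+\delta)}.$$
Each event counted by $Z$ has probability at least $e^{-L}/(32L)$, and $\delta L\to0$. So the joint probability of two such events is at most $1+o(1)$ times the product of their probabilities, uniformly. Hence $\mathrm{Var}\,Z\le\mathbb EZ+o((\mathbb EZ)^2)$, and part ii) follows.

Fix an integer $M$. With probability tending to one, there is a set $\mathcal H$ of $(M+1)k$ high groups. By Lemma 2 i) and the union bound, also $\max_i\|\zeta_i\|^2\le2l_{\max}+6L$ with probability tending to one. On these events, take any $\hat\beta\in\mathcal E(W,y)$. If $|\hat S|>Mk$, then $\mathrm{FDP}\ge1-1/M$. We therefore assume $|\hat S|\le Mk$.

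Put $B=S\cup\hat S\cup\mathcal H$. Splitting $B$ into at most $2M+2$ sets of at most $K$ groups gives
$$\|X_B^TX_B-\mathbf I\|_{op}\le(2M+2)\delta\le\tfrac12$$
for large $m$. Comparing (2.1) at $\hat\beta$ and at zero gives $\|X\hat\beta\|^2\le2y^TX\hat\beta$, and therefore $\|\hat\beta\|\le6\|\beta\|+4\|\zeta_B\|$. Since $\kappa\le L/s\le L$, we have $\|\beta\|^2\le3kL(l_{\max}+L)$.

The vector $d=(X^TX-\mathbf I)(\beta-\hat\beta)$ thus satisfies
$$\|d_B\|^2\le C_M\,\delta^2\,kL(l_{\max}+L)=o(k),$$
where $C_M$ depends only on $M$. So only $o(k)$ groups in $B$ have $\|d_i\|>1$.

The vector $X^T(y-X\hat\beta)$ is a subgradient of the penalty at $\hat\beta$. Hence $\hat\beta$ minimizes (3.1) with $\tilde y$ replaced by
$$\hat\beta+X^T(y-X\hat\beta)=\tilde y+d.$$
At least $k$ groups in $\mathcal H$ are not selected. For large $m$ one of them, $j$, has $\|d_j\|\le1$, and so $\|\tilde y_j+d_j\|\ge w_jx$. By Lemma 3, every selected group has $\|\tilde y_i+d_i\|>w_ix$.

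A selected relevant group is therefore either not low or has $\|d_i\|>1$. It follows that $\mathrm{TPP}=o_P(1)$, uniformly over such $\hat\beta$. Since $M$ is arbitrary, the weights fail at $\beta$. ■

**Remark 1.** Consider the Gaussian design of [1], with independent $\mathcal N(0,1/n)$ entries. The singular values of a submatrix with $N\le n$ columns lie within $\sqrt{N/n}+\eta$ of one, with probability at least $1-2e^{-n\eta^2/2}$ [14]. A union bound gives $\delta=O(\sqrt{K(l_{\max}+L)/n})$ when this quantity is small, and standardization changes only the constant.

Thus (5.8) holds with probability tending to one if $n\gg KL(l_{\max}+L)^2$. For example, $K=\lfloor\sqrt m\rfloor$ and sizes polynomial in $\ln m$ allow $n=\lceil m^{0.6}\rceil\ll p$. For these designs we prove only the lower bound.

## 6 The accuracy of estimation

For $\beta\ne0$ put
$$\Psi(\beta)=\sum_{i\in S}l_i+k\ln(em/k).$$
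Under orthogonal design this rate is attainable for arbitrary sizes, by Theorem 2 of Birgé and Massart [15]. Take subspaces of dimensions $D_A$ and numbers $x_A\ge0$ with $\sum_Ae^{-x_A}\le1$. Least squares with the penalty $2(\sqrt{D_A}+\sqrt{2x_A})^2$ then has risk at most $C(D_A+x_A+1)$ on the $A$th subspace, with $C$ absolute. Using all nonempty sets $A$ of groups, with $x_A=2|A|\ln(em/|A|)$, gives risk $O(\Psi(\beta))$.

**Theorem 5.** *Let the design be orthogonal, $m\ge3$, and let all sizes lie in $[a,b]$. Put $\nu=\sqrt{\min\{b,L\}/a}$.*

*i) Let $h=\nu a$ and $t_r=\ln(e^2m/r)$. For all $\beta\neq0$, gSLOPE with $w_i^2=l_i+h$ and $\lambda_r^2=3(1+t_r/h)$ satisfies*
$$\mathbb E\|\hat\beta-\beta\|^2\le C(1+\nu)\Psi(\beta),$$
*where $C$ is an absolute constant.*

*ii) Suppose that each of the sizes $a$ and $b$ occurs at least $\gamma m$ times, that $\nu\to\infty$, and that $b\le m^{1/3}$. For any deterministic positive weights there is $\beta\ne0$ such that, with probability tending to one,*
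$$\|\hat\beta-\beta\|^2\ge c_0\,\nu\,\Psi(\beta)\qquad\text{for all }\hat\beta\in\mathcal E(W,y).$$
*Here $c_0>0$ depends only on $\gamma$.*

*Proof.* i) We bound the error by the distance from the noise to a subgradient, as in [16]. Put $E_i=(\|\zeta_i\|^2-2l_i)/3$. By Lemmas 1 and 2, $\mathbb P(E_i>t)\le e^{-t}$ for $t>0$.

Assign ranks $\pi(i)$ as follows. Relevant groups come first, in decreasing order of $w_i\|\beta_i\|$. Irrelevant groups follow, in decreasing order of $E_i$. For $i\in S$ put $u_i=w_i\lambda_{\pi(i)}\beta_i/\|\beta_i\|$. For $i\notin S$ let $u_i$ be the projection of $\zeta_i$ onto the centered ball of radius $w_i\lambda_{\pi(i)}$.

By the rearrangement inequality, $u^T\beta'\le J_\lambda(W[\![\beta']\!])$ for all $\beta'$, with equality at $\beta$. So $u$ is a subgradient of the penalty at $\beta$, and the proximal map sends $\beta+u$ to $\beta$. This map is 1-Lipschitz, whence $\|\hat\beta-\beta\|\le\|\zeta-u\|$.

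For any group, with $t=t_{\pi(i)}$,
$$3(l_i+t)\le w_i^2\lambda_{\pi(i)}^2=3\Big(l_i+t+h+\frac{l_it}h\Big)\le3(1+4\nu)(l_i+t). \tag{6.1}$$
Here we used $h\le\nu l_i$ and $\min\{l_i,t\}\le3\min\{b,L\}=3\nu h$. Since $\sum_{r\le k}t_r\le3k\ln(em/k)$, the relevant groups contribute at most $(1+9(1+4\nu))\Psi(\beta)$ to $\mathbb E\|\zeta-u\|^2$.

Let $E_{(j)}$ be the $j$th largest $E_i$ among the irrelevant groups. By (6.1), the corresponding group contributes at most
$$3(E_{(j)}-t_{k+j})_+\le3(E_{(j)}-t_{2j})_++3\big(\ln(k/j)\big)_+ .$$
For $\eta\ge0$,
$$\mathbb P(E_{(j)}>t_{2j}+\eta)\le(em/j)^je^{-j(t_{2j}+\eta)}=(2/e)^je^{-j\eta}.$$
Integrating in $\eta$ and summing over $j$, the irrelevant groups contribute at most $3(3+k)$ in expectation. This proves i).

ii) Let $w_{(a)}$ and $w_{(b)}$ be medians of the weights among the groups of size $a$ and of size $b$, and put $\alpha=w_{(a)}^2/w_{(b)}^2$. Since $bL/(a(b+L))\ge\nu^2/2$, one of the following two cases occurs. Note that $\Psi=\Psi(\beta)$ depends only on $S$.

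*Case $\alpha b\ge\nu a$.* Let $S$ consist of $k=\lfloor\gamma m/2\rfloor$ groups of size $a$ with weights at least $w_{(a)}$. Then $\Psi\le C_\gamma ka$. Let $\mathcal N$ consist of the groups of size $b$ with $w_j\le w_{(b)}$ and $\|\tilde y_j\|^2\ge b/2$. Since $b\to\infty$, we have $|\mathcal N|\ge\gamma m/4$ with probability tending to one. Also $\nu a\le\sqrt{ab}\ll b$.

*Case $L/\alpha\ge\nu(b+L)/2$.* Let $S$ consist of one group of size $b$ with weight at least $w_{(b)}$. Then $\Psi\le2(b+L)$. Let $\mathcal N$ consist of the groups of size $a$ with $w_j\le w_{(a)}$ and $\|\tilde y_j\|^2\ge L$. Since $Q_a(L/2)\ge L$, Lemma 2 i) gives $|\mathcal N|\ge m^{2/5}$ with probability tending to one. Also $\nu\Psi\ll m^{2/5}$.

In both cases, with probability tending to one,
$$\sum_{j\in\mathcal N}\|\tilde y_j\|^2>4\nu\Psi,\qquad \sum_{i\in S}w_i^2T_j^2\ge c_1\nu\Psi\quad(j\in\mathcal N), \tag{6.2}$$
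where $c_1>0$ depends only on $\gamma$.

For $i\in S$ take $\|\beta_i\|=(1+2\max_jw_j/\min_jw_j)\sqrt{\nu\Psi}$. Suppose that $\hat\beta\in\mathcal E(W,y)$ has $\|\hat\beta-\beta\|^2\le\nu\Psi$. Then $w_i\|\hat\beta_i\|>w_j\|\hat\beta_j\|$ for all $i\in S$ and $j\notin S$.

By the first inequality in (6.2), some $j\in\mathcal N$ has $\|\hat\beta_j\|\le\|\tilde y_j\|/2$. Lemma 3 then gives $\|\tilde y_i-\hat\beta_i\|\ge w_iv_i\ge w_iT_j/2$ for every $i\in S$. Consequently
$$\|\hat\beta-\beta\|\ge\tfrac12\sqrt{c_1\nu\Psi}-\|\zeta_S\|.$$
Since $\mathbb E\|\zeta_S\|^2\le\Psi\ll\nu\Psi$, the claim follows with $c_0=\min\{1,c_1/16\}$. ■

For example, let half of the groups be single variables and half have size $\lceil\ln m\rceil$. Then the best gSLOPE loses a factor of order $\sqrt{\ln m}$, and the weights $w_i=(l_i+\sqrt{\ln m})^{1/2}$ attain this order.

## A Tails of the $\chi^2$ distribution

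### A.1 The proof of Lemma 1

i) Differentiating the defining equation gives $\varphi'=2+2/\varphi$. So $\varphi$ is increasing and concave. Moreover,
$$\tau=\frac{(1+\varphi)\big(\varphi-\ln(1+\varphi)\big)}{\varphi^2}=\int_0^1\frac{u(1+\varphi)}{1+u\varphi}\,du.$$
The integrand increases with $\varphi$ and lies between $u$ and $1$. The scaling inequalities follow by integrating $\tau=d\ln\varphi/d\ln x$.

ii) The lower bound follows from $\varphi-\ln(1+\varphi)\le\min\{\varphi,\varphi^2/2\}$. For the upper bound, put $\varphi_0=2\sqrt x+2x$. Then $1+\varphi_0\le e^{2\sqrt x}$, so $\varphi_0-\ln(1+\varphi_0)\ge2x$ and $\varphi(x)\le\varphi_0$.

iii) By ii), $D^2\ge4lt$ and $D^2\ge2tD$. Hence $D^2\ge t(l+D)$. The difference of the square roots is at least $(\alpha'-\alpha)D/(2\sqrt{l+D})$, which gives the claim. ■

### A.2 The proof of Lemma 2

i) The upper bound is Chernoff's inequality. Let $f_l$ be the density of $\chi^2_l$. Direct calculation gives
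$$Q_l(u)f_l(Q_l(u))=lf_l(l)\,e^{-u},\qquad Q_l'(u)/Q_l(u)=2/\rho_l(u).$$
Therefore
$$\mathbb P(\chi^2_l>Q_l(t))=2lf_l(l)\int_t^\infty\frac{e^{-u}}{\rho_l(u)}\,du.$$
Stirling's bound $\Gamma(x)\le\sqrt{2\pi}\,x^{x-1/2}e^{-x+1/(12x)}$ gives $lf_l(l)\ge\sqrt l/5$. For $t\ge1$ and $u\in[t,t+1]$ we have $\rho_l(u)\le8t\sqrt l$. The probability is thus at least $(1-e^{-1})e^{-t}/(20t)\ge e^{-t}/(32t)$.

ii) The variable $\|Y\|^2$ has mean $l+\|\mu\|^2$ and variance $2l+4\|\mu\|^2$. By Lemma 1 ii), $(2l+4D)/D^2\le1/(2t)+2/t$. Chebyshev's inequality gives the claim. ■

## B The proof of Proposition 1

i) BH controls the false discovery rate for independent p-values that are uniform under the null [17].

Let $t=\ln(m/k)$. By Lemma 2 i), the p-value of group $i$ is at most $qk/(2m)$ when $\|\tilde y_i\|^2\ge Q_{l_i}(t+\ln(2/q))$. For large $m$ this threshold is at most $l_i+(1+\varepsilon/2)\rho_{l_i}(t)$. By (3.2), the number $Z$ of relevant groups below it has mean $O(k/s)$. If $Z\le k/2$, then BH selects all the other relevant groups. Hence $\mathrm{TPP}\ge1-2Z/k$ in all cases.

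ii) We use a block prior and a monotone likelihood ratio, as in [8]. Put $t=\ln(m/k)$. Form $k$ disjoint blocks, each with $\lfloor\gamma m/k\rfloor$ groups of size $l$. Independently in each block, choose one group uniformly. Draw its coefficient vector uniformly from the sphere of squared radius $(1-\varepsilon)\rho_l(t)$.

Within a block, the posterior probability that group $i$ is relevant is proportional to
$$\mathbb E_U\cosh\Big(\sqrt{(1-\varepsilon)\rho_l(t)}\;\|\tilde y_i\|\,U_1\Big),$$
where $U$ is uniform on the unit sphere. This increases with $\|\tilde y_i\|$. Fix an integer $M$, and call a group *leading* if its norm $\|\tilde y_i\|$ is among the $M^2$ largest in its block. Any other group has posterior probability at most $1/M^2$.

Put $\theta=1-\varepsilon/2$. By Lemma 2 ii), the relevant group of a block has $\|\tilde y_i\|^2\le l+\theta\rho_l(t)\le Q_l(\theta t)$ with probability tending to one. By Lemma 2 i), the number of irrelevant groups in the block above $Q_l(\theta t)$ is binomial with mean tending to infinity. So the relevant group is leading with probability $o(1)$.

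If $|\hat S|>Mk$, then $\mathrm{TPP}-\mathrm{FDP}\le1/M$. If $|\hat S|\le Mk$, the posterior expected number of selected relevant groups that are not leading is at most $k/M$. Under the prior, therefore,
$$\mathbb E(\mathrm{TPP}-\mathrm{FDP})\le2/M+o(1).$$
Since $M$ is arbitrary, some $\beta$ in the support of the prior has $\text{power}\le\mathrm{gFDR}+o(1)$. ■
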